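# Sensitivity Analysis Using One Interior-Point Step: Sharp Worst-Case Exponents for the AHO, H..K..M, and NT Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single Newton step from a near-optimal point of a semidefinite program (SDP) restores feasibility for a range of perturbations of the right-hand side and the cost matrix. We compare this range with an exact symmetric range that depends only on the problem and the permitted duality gap. The comparison is in mean square over a centered Gaussian distribution of perturbations, and each search direction is evaluated at the point best suited to it. We assume only primal and dual strict feasibility. For matrices of order $n$, the worst-case loss is $\Theta(n^{1/2})$ for the NT direction, $\Theta(n^{3/4})$ up to a factor $(\log n)^{1/4}$ for the H..K..M direction, and $\Theta(n)$ for the AHO direction. No rule that makes symmetric corrections at a single point has a better exponent than NT. The NT bound is attained at the unique saddle point of an explicit convex-concave function. For linear programming, the loss at this point is $O(\log n)$ regardless of degeneracy, whereas it can be $n/2$ on the central path.

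**Key words.** sensitivity analysis – interior-point methods – semidefinite programming – search directions – degeneracy

## 1. Introduction

We study how much sensitivity information one interior-point iteration can provide in linear programming (LP) and semidefinite programming (SDP). Yıldırım and Todd [21] proposed the following approach. When the right-hand side or the cost parameters change, take one Newton step from a strictly feasible, near-optimal point, aiming at the new constraints and the old complementary products. The perturbations for which the full step is feasible form an explicit region, and one factorization serves for all of them.

For an LP with a unique, nondegenerate solution, these bounds converge to the symmetrized bounds from the optimal basis [21]. For degenerate problems they depend on the point used, and they are compared in [22] with the optimal partition bounds of Adler and Monteiro [1].

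For SDP, the optimal partition approach is due to Goldfarb and Scheinberg [4]; see also Mohammad-Nezhad and Terlaky [11]. The work closest to ours is that of Yıldırım [20]. Under nondegeneracy assumptions, he shows that the interior-point bounds converge to the symmetrized optimal partition bounds along the central path, and for the NT direction in a narrow neighborhood of it.

In SDP the bounds also depend on the search direction. They are derived in [21] for the AHO [2], H..K..M [5,6,12], and NT [15] directions, and the comparison of the three is left open there. The directions coincide on the central path, and their short-step methods have the same iteration bound [13]. Thus a comparison has to take account of points far from the central path.

We settle the worst-case form of this question. We fix a permitted duality gap and a centered Gaussian distribution of perturbations. Our benchmark is the largest symmetric range obtainable when both the near-optimal point and the correction may be chosen after the perturbation is known. An interior-point bound must use one point for all perturbations, but we let each direction use its best point. The worst-case ratio to the benchmark, in the mean-square sense, then grows with the matrix order $n$ with exponent $1/2$ for NT, $3/4$ for H..K..M, and $1$ for AHO. The lower bounds hold at every strictly feasible point with the permitted gap. The upper bounds hold for every positive gap and require neither nondegeneracy nor strict complementarity.

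For the NT direction, we use a point from which the step lands on the central path *on average*. The equation for this point resembles that for Lewis weights [9], which underlie the barrier of Lee and Sidford [8]; see Song and Zhang [17] for a matrix version of that barrier. The norm that the equation controls is that of Pisier's operator Hilbert space [16]. The Newton step can also be viewed as a linear decision rule in the sense of Ben-Tal et al. [3]. Our proofs do not use results from these works.

Section 2 defines the two ranges and states the main theorem. Section 3 treats the three directions in turn and then specializes to LP. Section 4 discusses the scope of the results.

## 2. Sensitivity Bounds

We consider the pair

$$
\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad 
\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\},
$$

where the matrices are symmetric of order $n$ and $\mathcal A$ is surjective. Throughout, both problems are assumed to be strictly feasible. We suppress $y$ and speak of feasible points $(X,S)$. We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.

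Fix an optimal pair $(X^*,S^*)$. Since the null space of $\mathcal A$ is orthogonal to the range of $\mathcal A^*$, the duality gap of a feasible point is

$$
X\bullet S=X\bullet S^*+X^*\bullet S. \tag{1}
$$

For $\epsilon>0$, let $\mathcal N_\epsilon$ be the set of feasible points with gap at most $\epsilon$. It is convex by (1) and compact by strict feasibility. We will often use the implication

$$
\pm J\preceq P,\quad \pm U\preceq Q\quad\Longrightarrow\quad |J\bullet U|\le P\bullet Q. \tag{2}
$$

It follows by expanding $(P+J)\bullet(Q\mp U)+(P-J)\bullet(Q\pm U)\ge0$.

### *2.1. Interior-Point Approach*

A *perturbation* is a pair $\delta=(\Delta b,\Delta C)$. A *correction* for $\delta$ is a pair of symmetric matrices $(\Delta X,\Delta S)$ with

$$
\mathcal A\Delta X=\Delta b,\qquad \Delta S-\Delta C\in\operatorname{range}\mathcal A^* .
$$

At a strictly feasible point $(X,S)$, the step of [21] is the correction satisfying

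$$
MR+R^TM=0,\qquad R:=\Delta X\,S+X\,\Delta S. \tag{3}
$$

The matrix $M\succ0$ selects a member of the Monteiro-Zhang family [14]. The AHO, H..K..M, and NT directions have $M=I$, $M=S$, and $M=W^{-1}$, respectively, where $W\succ0$ satisfies $WSW=X$. In the last two cases, (3) is equivalent to

$$
\Delta X=-\tfrac12\left(X\,\Delta S\,S^{-1}+S^{-1}\Delta S\,X\right)
\qquad\text{and}\qquad
\Delta X=-W\Delta S\,W, \tag{4}
$$

respectively. These two steps always exist and are unique. They are invariant under the scalings $(X,S)\mapsto(PXP^T,P^{-T}SP^{-1})$ [18], so in analyzing them we may assume that $X=S=V$ is diagonal. We consider the AHO step only at points where it is uniquely defined.

The *load* of a correction at $(X,S)$ is

$$
\rho:=\max\left\{\|X^{-1/2}\Delta X\,X^{-1/2}\|,\ \|S^{-1/2}\Delta S\,S^{-1/2}\|\right\}.
$$

It is the least $\rho$ for which $\pm\Delta X\preceq\rho X$ and $\pm\Delta S\preceq\rho S$. For a fixed point and direction, the step is linear in $\delta$, so its load $\rho(\delta)$ is a seminorm. The full steps for $\beta\delta$ and $-\beta\delta$ are both feasible if and only if $|\beta|\le1/\rho(\delta)$. Thus $1/\rho(\delta)$ is the symmetrized interior-point bound.

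### *2.2. The Exact Range*

Let $\rho_\epsilon(\delta)$ be the least $\rho\ge0$ for which there are a point $(\bar X,\bar S)\in\mathcal N_\epsilon$ and a correction $(J,U)$ for $\delta$ with

$$
\pm J\preceq\rho\bar X,\qquad \pm U\preceq\rho\bar S. \tag{5}
$$

The minimum is attained by compactness, and $\rho_\epsilon$ is a seminorm by convexity. We call $1/\rho_\epsilon(\delta)$ the *exact range*. Every correction at every strictly feasible point of $\mathcal N_\epsilon$ has load at least $\rho_\epsilon(\delta)$. Taking convex combinations with $(X^*,S^*)$ gives

$$
\rho_{\epsilon/c}\le c\,\rho_\epsilon\qquad(c\ge1). \tag{6}
$$

The exact range has a direct interpretation. Suppose that $\Delta C=0$, and let $v(\cdot)$ be the optimal value as a function of the right-hand side. Then $\rho_\epsilon(\delta)\le1$ if and only if

$$
\tfrac12\left[v(b+\Delta b)+v(b-\Delta b)\right]\le v(b)+\epsilon .
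$$

So the exact range is the symmetric interval on which the optimal value is linear to within $\epsilon$, in the sense of this second difference. For an LP with a unique, nondegenerate solution, it tends to the symmetrized basis range as $\epsilon\to0$.

### *2.3. Comparison of the Two Ranges*

Fix perturbations $\delta_j=(\Delta b_j,\Delta C_j)$, $j=1,\dots,k$. For $t\in\mathbb R^k$, put $\delta(t)=\sum_jt_j\delta_j$; we use the same notation for linear combinations of other indexed families. Let $g$ be a standard Gaussian vector. Every centered Gaussian perturbation has the form $\delta(g)$. Define

$$
w_\epsilon:=\left(\mathbb E\,\rho_\epsilon(\delta(g))^2\right)^{1/2},\qquad 
w(X,S):=\left(\mathbb E\,\rho(\delta(g))^2\right)^{1/2},
$$

and assume that $w_\epsilon>0$.

The *loss* of a search direction is the infimum of $w(X,S)/w_\epsilon$ over the strictly feasible points of $\mathcal N_\epsilon$. Let $L_{\rm NT}(n)$, $L_{\rm HKM}(n)$, and $L_{\rm AHO}(n)$ be the suprema of the three losses over all problems of order at most $n$, all $\epsilon>0$, and all families $\delta_1,\dots,\delta_k$.

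**Theorem 1.** *There is an absolute constant $c_0$ such that, for all $n\ge3$,*

$$
\begin{aligned}
\sqrt{n-1}\ &\le\ L_{\rm NT}(n)\ \le\ 7\sqrt n,\\
n^{3/4}/12\ &\le\ L_{\rm HKM}(n)\ \le\ c_0\,n^{3/4}(\ln n)^{1/4},\\
(n-2)/6\ &\le\ L_{\rm AHO}(n)\ \le\ 3n .
\end{aligned}
$$

*The first lower bound holds for every rule for choosing corrections at a fixed point, whether linear or not.*

Mean squares describe typical perturbations here. By Markov's inequality and the small-ball inequality of [7], a seminorm of a Gaussian vector is within an absolute constant factor of its root mean square with probability at least $0.99$. Hence $w(X,S)/w_\epsilon$ gives the ratio of the two ranges, up to a constant factor, for most perturbations. Also, replacing the load by its one-sided version changes $w(X,S)$ by a factor of at most $\sqrt2$, because $g$ is symmetric.

Our proofs use two results from matrix analysis. The first is a case of Lieb's theorem [10]: for symmetric $K$, the function $A\mapsto\operatorname{Trace}(A^{1/2}KA^{1/2}K)$ is concave on the positive definite matrices. The second is [19, Theorem 4.1]: if $B_j$ are symmetric of order $n$ and $\|\sum_jB_j^2\|\le\sigma^2$, then

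$$
\Pr\left(\|B(g)\|\ge\tau\right)\le2n\exp\left(-\tau^2/(2\sigma^2)\right). \tag{7}
$$

Integrating (7) gives $\mathbb E\|B(g)\|^2\le2\sigma^2\ln(2en)$.

## 3. The Three Search Directions

### *3.1. General Results*

We first bound the second-order term of the duality gap in terms of the exact range.

**Lemma 1.** *Let $(X,S)\in\mathcal N_\epsilon$ be strictly feasible, and let $(\Delta X,\Delta S)$ be a correction for $\delta$ with load $\rho$. Then*

$$
-\Delta X\bullet\Delta S\le3\epsilon\,\rho\,\rho_\epsilon(\delta).
$$

*Proof.* Let $\bar X,\bar S,J,U$ attain $\rho_\epsilon=\rho_\epsilon(\delta)$ in (5). We have $(\Delta X-J)\bullet(\Delta S-U)=0$. Therefore, by (2),

$$
-\Delta X\bullet\Delta S=J\bullet U-J\bullet\Delta S-\Delta X\bullet U
\le\rho_\epsilon^2\,\bar X\bullet\bar S+\rho\rho_\epsilon\,(\bar X\bullet S+X\bullet\bar S).
$$

By (1), $\bar X\bullet S+X\bullet\bar S=X\bullet S+\bar X\bullet\bar S\le2\epsilon$. The result follows since $\rho_\epsilon\le\rho$. □

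**Proposition 1.** *At the point of the central path with gap $\epsilon$, all Monteiro-Zhang directions coincide, and $\rho(\delta)\le3n\,\rho_\epsilon(\delta)$ for every $\delta$.*

*Proof.* Here $XS=\mu I$ with $\mu=\epsilon/n$. In (3) we have $R=YS$, where $Y=\Delta X+X\Delta S\,X/\mu$ is symmetric. The equation $MYS+SYM=0$ holds only for $Y=0$, so the step does not depend on $M$. It satisfies

$$
X^{-1/2}\Delta X\,X^{-1/2}=-S^{-1/2}\Delta S\,S^{-1/2}=:E .
$$

Hence $-\Delta X\bullet\Delta S=\mu\|E\|_F^2\ge\mu\rho^2$, and Lemma 1 applies. □

All our lower bounds come from one family of problems, $P(\ell,\ell')$, with $\epsilon=1$. Partition the indices into blocks numbered $0,1,2$, of sizes $1,\ell,\ell'$; the last may be empty. For $t\in\mathbb R^\ell$ and $t'\in\mathbb R^{\ell'}$, the perturbed problem is

$$
\min\left\{\operatorname{Trace}X_{22}+2t^TX_{10}:\ X_{00}=1,\ X_{11}=I,\ X_{21}=0,\ X_{20}=t',\ X\succeq0\right\}.
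$$

The unperturbed problem has $t=0$ and $t'=0$, and $(t,t')$ is standard Gaussian. The strictly feasible points of $\mathcal N_1$ are the positive definite pairs

$$
X=\begin{bmatrix}1&u^T&0\\u&I&0\\0&0&Q'\end{bmatrix},\qquad
S=\begin{bmatrix}p&0&*\\0&Q&*\\ *&*&I\end{bmatrix},\qquad
p+\operatorname{Trace}Q+\operatorname{Trace}Q'\le1. \tag{8}
$$

A correction is constrained by $\Delta X_{00}=0$, $\Delta X_{11}=0$, $\Delta X_{21}=0$, $\Delta X_{20}=t'$, $\Delta S_{10}=t$, and $\Delta S_{22}=0$.

To estimate the exact range, use the correction whose unconstrained entries are zero, and write $\hat t=t/\|t\|$. For the perturbation $(t,0)$, condition (5) holds with $\rho=2\|t\|$ at

$$
\bar X=\operatorname{diag}(1,I,0),\qquad \bar S=\operatorname{diag}(\tfrac12,\tfrac12\hat t\hat t^T,I).
$$

For $(0,t')$, it holds with $\rho=\|t'\|$ at $\bar X=\operatorname{diag}(1,I,\hat t'\hat t'^T)$, $\bar S=\operatorname{diag}(0,0,I)$. Both points have gap $1$. Since $\rho_1$ is a seminorm,

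$$
w_1\le2\sqrt\ell+\sqrt{\ell'}. \tag{9}
$$

**Proposition 2.** *For $P(\ell,0)$, at every strictly feasible point of $\mathcal N_1$ and for every choice of corrections, $w(X,S)\ge\sqrt\ell\,w_1$.*

*Proof.* Here $S=\operatorname{diag}(p,Q)$. The off-diagonal block of $S^{-1/2}\Delta S\,S^{-1/2}$ shows that $\rho^2\ge t^TQ^{-1}t/p$. Therefore

$$
w(X,S)^2\ge\frac{\operatorname{Trace}Q^{-1}}{p}\ge\frac{\ell^2}{p\operatorname{Trace}Q}\ge4\ell^2,
$$

and (9) completes the proof. □

We record two more inequalities for $P(\ell,\ell')$. Put $\gamma:=1-\|u\|^2\in(0,1]$ and $\xi:=\Delta X_{10}$. The vector $a=(1,-u,0)$ has $a^TXa=\gamma$, so $|a^T\Delta X\,c|\le\rho\sqrt{\gamma\,c^TXc}$ for all $c$. Taking $c=(0,\xi,0)$ and $c=(0,0,Q'^{-1}t')$, we find that every correction satisfies

$$
\|\xi\|\le\sqrt\gamma\,\rho,\qquad t'^TQ'^{-1}t'\le\gamma\rho^2. \tag{10}
$$

### *3.2. The AHO Direction*

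After the scaling with $P=M^{1/2}$, the step defined by (3) becomes the AHO step. Scaling changes neither gaps, loads, nor exact ranges. Hence a lower bound for any constant matrix $M$ is a lower bound for the AHO direction.

**Proposition 3.** *Let $\ell\ge2$, and scale $P(\ell,0)$ by $\operatorname{diag}(\sqrt\ell,I)$. At every strictly feasible point of $\mathcal N_1$, the AHO step is uniquely defined and*

$$
w(X,S)\ge\frac{\ell-1}{6}\,w_1 .
$$

*Proof.* We work with the unscaled problem and $M=\operatorname{diag}(\ell,I)$. Write $\eta=\Delta S_{00}$ and $B=\Delta S_{11}$. Then

$$
R=\begin{bmatrix}\eta+u^Tt&(Q\xi+t+Bu)^T\\ p\xi+\eta u+t&ut^T+B\end{bmatrix}.
$$

The diagonal blocks of (3) give $\eta=-u^Tt$ and $B=-\frac12(ut^T+tu^T)$. The off-diagonal block gives $\ell(Q\xi+t+Bu)+p\xi+\eta u+t=0$. This is the equation $\tilde Q\xi=-Kt$, where

$$
\tilde Q=Q+\frac p\ell I,\qquad 
K=\left(1+\frac1\ell-\frac{\|u\|^2}2\right)I-\left(\frac12+\frac1\ell\right)uu^T .
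$$

In particular, the step is unique.

Let $f_1,\dots,f_{\ell-1}$ be orthonormal vectors orthogonal to $u$. They are eigenvectors of $K$ with eigenvalue at least $1/2$. Moreover, $\|\tilde Q^{-1}f_i\|\ge(f_i^T\tilde Qf_i)^{-1}$, and $\sum_if_i^T\tilde Qf_i\le\operatorname{Trace}\tilde Q\le1$ by (8). Using (10) and convexity,

$$
w(X,S)^2\ge\mathbb E\|\xi\|^2=\|\tilde Q^{-1}K\|_F^2
\ge\frac14\sum_i(f_i^T\tilde Qf_i)^{-2}\ge\frac{(\ell-1)^3}4 .
$$

By (9), the ratio $w(X,S)/w_1$ is at least $(\ell-1)^{3/2}/(4\sqrt\ell)\ge(\ell-1)/6$. □

Thus, in the worst case, the AHO direction gains only a constant factor by leaving the central path.

### *3.3. The H..K..M Direction*

By (4), the H..K..M step satisfies $\Delta X=-\mathcal H\Delta S$, where $\mathcal H$ is the self-adjoint positive definite operator with

$$
U\bullet\mathcal HU=\operatorname{Trace}(XUS^{-1}U).
$$

We start with the lower bound. In our example, perturbations of the right-hand side require $\gamma$ to be large, while perturbations of the cost require it to be small.

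**Proposition 4.** *For $P(\ell,\ell)$, at every strictly feasible point of $\mathcal N_1$, the H..K..M direction satisfies*

$$
w(X,S)\ge\frac{\ell^{3/4}}{3\sqrt2}\,w_1 .
$$

*Proof.* Write $w=w(X,S)$. By (8), both $\operatorname{Trace}Q^{-1}$ and $\operatorname{Trace}Q'^{-1}$ are at least $\ell^2$. The second inequality in (10) therefore gives

$$
w\ge\ell/\sqrt\gamma. \tag{11}
$$

Next consider the step for the perturbation $(t,0)$. By Jensen's inequality, its load has mean square at most $w^2$. Let $e_0$ be the first coordinate vector and $z=\Delta S\,e_0$, so that block $1$ of $z$ is $t$. Since $X\succeq\gamma e_0e_0^T$,

$$
-2\xi^Tt=-\Delta X\bullet\Delta S=\operatorname{Trace}(X\Delta S\,S^{-1}\Delta S)\ge\gamma\,z^TS^{-1}z\ge\gamma\,t^TQ^{-1}t .
$$

The last inequality follows by restricting $z^TS^{-1}z=\max_y(2z^Ty-y^TSy)$ to vectors supported on block $1$. Taking expectations and using the first inequality in (10), we obtain $\gamma\ell^2\le2\sqrt{\gamma\ell}\,w$, or

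$$
w\ge\tfrac12\sqrt\gamma\,\ell^{3/2}. \tag{12}
$$

The product of (11) and (12) is $w^2\ge\ell^{5/2}/2$. Finally, $w_1\le3\sqrt\ell$ by (9). □

For the upper bound, we first express the load in terms of two least-squares problems.

**Lemma 2.** *If $\lambda_{\min}(XS)\ge\nu>0$, the H..K..M step for $\delta$ satisfies*

$$
\nu\,\rho(\delta)^2\le\min_{\mathcal AJ=\Delta b}J\bullet\mathcal H^{-1}J\ +\min_{U\in\Delta C+\operatorname{range}\mathcal A^*}U\bullet\mathcal HU .
$$

*Proof.* Let $D=\mathcal H^{-1/2}\Delta X=-\mathcal H^{1/2}\Delta S$. The subspaces $\mathcal H^{1/2}(\operatorname{range}\mathcal A^*)$ and $\mathcal H^{-1/2}(\operatorname{null}\mathcal A)$ are orthogonal complements. The squared norms of the projections of $D$ onto them are the two minima in the statement. Hence the right-hand side equals $\|D\|_F^2=-\Delta X\bullet\Delta S$.

Now scale so that $X=S=\operatorname{diag}(v_1,\dots,v_n)$, with $v_i^2\ge\nu$. Then $\Delta X_{ij}=-\kappa_{ij}\Delta S_{ij}$, where $\kappa_{ij}=(v_i^2+v_j^2)/(2v_iv_j)\ge1$. Consequently,

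$$
-\Delta X\bullet\Delta S=\sum_{i,j}\frac{2v_i^2v_j^2}{v_i^2+v_j^2}\cdot\frac{\Delta X_{ij}^2}{v_iv_j}
\ge\nu\sum_{i,j}\frac{\Delta X_{ij}^2}{v_iv_j}\ge\nu\sum_{i,j}\frac{\Delta S_{ij}^2}{v_iv_j}.
$$

The last two sums are the squared Frobenius norms of the two matrices defining the load. □

The next lemma finds a perturbed cost matrix at which the central solution varies slowly. Its proof compares the barrier value function with a smoothed norm.

**Lemma 3.** *Suppose that $\epsilon=1$ and $w_1=1$. There are a strictly feasible primal matrix $X^0$, a strictly feasible dual matrix $S$, and matrices $U_j\in\Delta C_j+\operatorname{range}\mathcal A^*$ such that, with $S^0:=(nX^0)^{-1}$,*

$$
X^0\bullet S^*\le6,\qquad X^*\bullet S\le4,\qquad S\succeq\tfrac12S^0,\qquad
\sum_j\operatorname{Trace}\left(X^0U_j(S^0)^{-1}U_j\right)\le160 .
$$

*Proof.* Define the norm $N(t)=\rho_1(\delta(t))+\|t\|/\sqrt k$. It satisfies $\mathbb EN(g)\le2$. Let

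$$
f(t)=\max\left\{\tfrac1n\ln\det X-S^*\bullet X-\Delta C(t)\bullet(X-X^*):\ \mathcal AX=b,\ X\succ0\right\}.
$$

If $N(t)<1$, the dual problem with cost $C+\Delta C(t)$ is strictly feasible. Indeed, take $\rho\bar S+U+(1-\rho)S^\circ$, with $\rho,\bar S,U$ from (5) and $S^\circ$ strictly feasible. On this set the maximizer is a central solution, so it and $f$ are smooth functions of $t$.

Suppose that $N(t)\le1/2$. Then (5) provides a feasible $\bar S$ with $X^*\bullet\bar S\le1$ and a matrix $U\in\Delta C(t)+\operatorname{range}\mathcal A^*$ with $\pm U\preceq\bar S/2$. For primal feasible $X$, (1) gives

$$
-\Delta C(t)\bullet(X-X^*)=-U\bullet(X-X^*)\le\tfrac12\bar S\bullet(X+X^*)\le\tfrac12S^*\bullet X+1 .
$$

Evaluating the objective of $f(0)$ at $(X+X^*)/2$ shows that

$$
\tfrac1n\ln\det X-\tfrac12S^*\bullet X\le f(0)+\ln2 .
$$

Hence $f(t)\le f(0)+2$ whenever $N(t)\le1/2$.

Put $\psi(t)=\mathbb EN(t+g/8)$. This function is smooth, and it satisfies $N\le\psi\le N+1/4$ and $|t^T\nabla\psi(t)|\le N(t)$. Gaussian integration by parts gives

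$$
\operatorname{Trace}\nabla^2\psi(t)=8\,\mathbb E\left[g^T\nabla N(t+g/8)\right]\le8\,\mathbb EN(g)\le16 .
$$

Let $t_0$ maximize $f-10\psi$ on $\{N\le1/2\}$. The value at the origin is at least $f(0)-5/2$, and the value on the boundary is at most $f(0)-3$. Thus $t_0$ is an interior point, and the first- and second-order conditions yield

$$
t_0^T\nabla f(t_0)\le5,\qquad \operatorname{Trace}\nabla^2f(t_0)\le160. \tag{13}
$$

Let $X^0$ be the maximizer defining $f(t_0)$. Then $S^0=(nX^0)^{-1}$ is dual feasible for $C+\Delta C(t_0)$. Regard both as functions of $t$, and let $U_j=\partial_jS^0$ at $t_0$. We have $U_j\in\Delta C_j+\operatorname{range}\mathcal A^*$ and $\partial_jX^0=-X^0U_j(S^0)^{-1}\in\operatorname{null}\mathcal A$. Since $\partial_jf=-\Delta C_j\bullet(X^0-X^*)$,

$$
\partial_j^2f=-U_j\bullet\partial_jX^0=\operatorname{Trace}\left(X^0U_j(S^0)^{-1}U_j\right).
$$

Together with (13), this proves the last assertion.

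Next, $S^0\bullet(X^0-X^*)=(S^*+\Delta C(t_0))\bullet(X^0-X^*)$. Since $S^0\bullet X^0=1$, this gives

$$
X^0\bullet S^*+X^*\bullet S^0=1+t_0^T\nabla f(t_0)\le6 .
$$

Finally, take $\bar S$ and $U$ as above for $t=t_0$. The matrix $S^-=\bar S-U$ is dual feasible for $C-\Delta C(t_0)$, and $X^*\bullet S^-\le2$. So $S=(S^0+S^-)/2$ has the required properties. □

We now move $X^0$ a short distance toward a point that is suited to the perturbations of the right-hand side.

**Proposition 5.** *For $n\ge2$, there is a strictly feasible $(X,S)\in\mathcal N_\epsilon$ at which the H..K..M direction satisfies*

$$
w(X,S)\le c_0\,n^{3/4}(\ln n)^{1/4}\,w_\epsilon,
$$

*where $c_0$ is an absolute constant.*

*Proof.* It suffices to find such a point in $\mathcal N_{10\epsilon}$, since we can then apply the result to $\epsilon/10$ and use (6). By rescaling the costs and then the $\delta_j$, we may assume that $\epsilon=1$ and $w_1=1$.

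For each $t$, (5) gives a primal feasible $X_t$ and a matrix $J_t$ with

$$
X_t\bullet S^*\le1,\qquad \mathcal AJ_t=\Delta b(t),\qquad \pm J_t\preceq\rho_1(\delta(t))X_t .
$$

We choose them measurably, for instance with least norm. Let

$$
\bar X=\frac{\mathbb E\left[\rho_1(\delta(g))X_g\right]}{\mathbb E\,\rho_1(\delta(g))}.
$$

Then $\bar X$ is feasible and $\bar X\bullet S^*\le1$. The denominator is at most $1$, so $\mathbb E[\rho_1(\delta(g))X_g]\preceq\bar X$.

Take $X^0,S^0,S,U_j$ from Lemma 3, and set

$$
X=(1-\alpha)X^0+\alpha\bar X,\qquad 0<\alpha\le\tfrac12 .
$$

By (1), $X\bullet S\le10$ and $\bar X\bullet S\le5$. Since $X\succeq X^0/2$ and $S\succeq S^0/2$, we have $\lambda_{\min}(XS)\ge1/(4n)$. Both minima in Lemma 2 are quadratic forms in $\delta$. Therefore

$$
w(X,S)^2\le4n\,(e_P+e_D), \tag{14}
$$

where $e_P$ and $e_D$ are the sums of the first and second minima over $\delta_1,\dots,\delta_k$.

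We first bound $e_D$. Let $T=\sum_jU_j(S^0)^{-1}U_j\succeq0$. From $X^0\bullet T\le160$, we obtain $T\preceq160(X^0)^{-1}=160nS^0\preceq320nS$. Using $S^{-1}\preceq2(S^0)^{-1}$,

$$
e_D\le2X\bullet T\le320+3200\,\alpha n. \tag{15}
$$

We turn to $e_P$. The minimizers have the form $\mathcal HZ_j$ with $Z_j\in\operatorname{range}\mathcal A^*$. Thus $e_P=X\bullet T'$, where $T'=\sum_jZ_jS^{-1}Z_j$. Consider the nonnegative quadratic form

$$
q(t):=Z(t)\bullet\mathcal HZ(t)=Z(t)\bullet J_t .
$$

The equality holds because $\mathcal HZ(t)-J_t\in\operatorname{null}\mathcal A$. We have $\mathbb Eq(g)=e_P$ and $\mathbb Eq(g)^2\le3e_P^2$. Put

$$
\tau=\sqrt{2\ln(24n)},\qquad a=4\tau/\alpha,\qquad \Lambda=aS+T'/a .
$$

Then $\sum_jZ_j\Lambda^{-1}Z_j\preceq T'/a\preceq\Lambda$. Applying (7) to the matrices $\Lambda^{-1/2}Z_j\Lambda^{-1/2}$ shows that $\pm Z(g)\preceq\tau\Lambda$ except on an event of probability at most $1/12$. By the Cauchy-Schwarz inequality, this event contributes at most $e_P/2$ to $\mathbb Eq(g)$. Outside it, (2) gives $q(g)\le\tau\rho_1(\delta(g))\,\Lambda\bullet X_g$. Since $\alpha\bar X\preceq X$,

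$$
\frac{e_P}2\le\tau\,\Lambda\bullet\bar X\le\tau\left(5a+\frac{e_P}{\alpha a}\right)=\frac{20\tau^2}\alpha+\frac{e_P}4 .
$$

Hence $e_P\le80\tau^2/\alpha$. With $\alpha=\min\{1/2,\tau/\sqrt n\}$, (14) and (15) give $w(X,S)^2=O(n^{3/2}\tau)$. □

The exponent $3/4$ arises only when both $b$ and $C$ are perturbed. If all $\Delta b_j$ vanish, then $e_P=0$, and $\alpha=0$ gives loss $O(\sqrt n)$. If all $\Delta C_j$ vanish, then $e_D=0$, and $\alpha=1/2$ gives loss $O(\sqrt{n\ln n})$.

### *3.4. The NT Direction*

At a strictly feasible point, let $(\Delta X_j,\Delta S_j)$ be the NT step for $\delta_j$. Define

$$
V=W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2},\qquad 
D_j=W^{-1/2}\Delta X_jW^{-1/2}=-W^{1/2}\Delta S_jW^{1/2}.
$$

The step for $r\delta(g)$ leads to the scaled pair $(V+rD(g),\,V-rD(g))$, whose symmetrized product is $V^2-r^2D(g)^2$. We require this product to have mean $\mu I$. For $\mu>0$ and $r\ge0$, we therefore call $(X,S)$ a *$(\mu,r)$-center* if

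$$
V^2=\mu I+r^2\sum_jD_j^2. \tag{16}
$$

For $r=0$, this is the equation of the central path. Although the $D_j$ depend on the point, (16) is the optimality condition of a convex-concave problem. Define

$$
\Phi_j(X,S)=\min\left\{\operatorname{Trace}(W^{-1}JW^{-1}J)+2\Delta C_j\bullet J:\ \mathcal AJ=\Delta b_j\right\}
$$

and

$$
F(X,S)=S^*\bullet X-\mu\ln\det X-X^*\bullet S+\mu\ln\det S+r^2\sum_j\Phi_j(X,S).
$$

On the feasible set, the linear terms equal $C\bullet X+b^Ty$ up to a constant, so $F$ can be formed without knowing an optimal solution.

**Lemma 4.** *On the set of strictly feasible points, $F$ is smooth, its Hessian in $X$ is positive definite, and its Hessian in $S$ is negative definite. Its stationary points are exactly the $(\mu,r)$-centers. In particular, there is at most one $(\mu,r)$-center.*

*Proof.* The optimality condition for $\Phi_j$ is $W^{-1}JW^{-1}+\Delta C_j\in\operatorname{range}\mathcal A^*$. Hence the minimizer is $\Delta X_j$, and $\Phi_j$ is smooth. Recall that

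$$
W^{-1}=X^{-1/2}(X^{1/2}SX^{1/2})^{1/2}X^{-1/2},\qquad 
W=S^{-1/2}(S^{1/2}XS^{1/2})^{1/2}S^{-1/2}.
$$

By the first formula and Lieb's theorem, $\operatorname{Trace}(W^{-1}JW^{-1}J)$ is concave in $S$. So is $\Phi_j$, as a minimum of concave functions. By the second formula, $\operatorname{Trace}(WUWU)$ is concave in $X$. Therefore

$$
\operatorname{Trace}(W^{-1}JW^{-1}J)=\max_U\left\{2U\bullet J-\operatorname{Trace}(WUWU)\right\}
$$

is jointly convex in $(X,J)$, and $\Phi_j$ is convex in $X$. The barrier terms make the two Hessians definite.

Scaling changes $F$ only by a constant, so we may compute its derivative at a point with $W=I$ and $X=S=V$. Let $dX\in\operatorname{null}\mathcal A$ and $dS\in\operatorname{range}\mathcal A^*$. Differentiating $WSW=X$ gives

$$
dW\,V+V\,dW=dX-dS .
$$

Let $G$ solve $VG+GV=2\sum_jD_j^2$. By the envelope theorem,

$$
\sum_jd\Phi_j=-2\,dW\bullet\sum_jD_j^2=-G\bullet(dX-dS).
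$$

Also, $S^*\bullet dX=V\bullet dX$ and $X^*\bullet dS=V\bullet dS$. Thus

$$
dF=(V-\mu V^{-1}-r^2G)\bullet(dX-dS).
$$

Every symmetric matrix has the form $dX-dS$. Hence $dF=0$ if and only if $V-\mu V^{-1}=r^2G$. Applying the invertible map $Y\mapsto(VY+YV)/2$ turns this equation into (16). □

Suppose now that the constraint matrices, $C$, and the $\Delta C_j$ have a common block-diagonal structure with blocks of order at most $s$. One can always take $s=n$. Define $\theta>0$ by

$$
\theta^2=\min\left\{\sqrt{3n},\ \ 2\sqrt s\,\ln(2en),\ \ k\right\}.
$$

**Lemma 5.** *At a $(\mu,r)$-center with $r>0$, the NT direction satisfies $w(X,S)\le\theta/r$.*

*Proof.* Let $E_j=V^{-1/2}D_jV^{-1/2}$, so that $\rho(\delta(t))=\|E(t)\|$. Consider the operator $\mathcal TY=\sum_jE_jYE_j$ on symmetric matrices. It preserves the semidefinite order, and by (16),

$$
\mathcal TV=V^{-1/2}\Big(\sum_jD_j^2\Big)V^{-1/2}\preceq r^{-2}V .
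$$

Thus $\pm Y\preceq V$ implies $\pm\mathcal TY\preceq r^{-2}V$. It follows that every eigenvalue of $\mathcal T$ has modulus at most $r^{-2}$. But $\mathcal T$ is self-adjoint for the trace inner product, so

$$
\|\mathcal TY\|_F\le r^{-2}\|Y\|_F\qquad\text{for all symmetric }Y. \tag{17}
$$

For the first bound, we use $\operatorname{Trace}(E_iE_jE_iE_j)\le\operatorname{Trace}(E_i^2E_j^2)$ and take $Y=I$ in (17):

$$
w(X,S)^4\le\mathbb E\operatorname{Trace}E(g)^4
=\sum_{i,j}\operatorname{Trace}\left(2E_i^2E_j^2+E_iE_jE_iE_j\right)
\le3\|\mathcal TI\|_F^2\le\frac{3n}{r^4}.
$$

For the second, note that $F$ and the feasible set are invariant under conjugation by the block sign matrices $\operatorname{diag}(\pm I,\dots,\pm I)$. By uniqueness, the center is block-diagonal. The $\Delta S_j$ are block-diagonal as well, and hence so are the $E_j$. Taking $Y$ in (17) to be the identity on one block and zero elsewhere gives $\|\sum_jE_j^2\|\le\sqrt s/r^2$. The integrated form of (7) now applies.

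For the third, we have $D(t)^2\preceq\|t\|^2\sum_jD_j^2\preceq\|t\|^2V^2/r^2$. The square root is operator monotone, so $\pm D(t)\preceq\|t\|V/r$. Hence $\rho(\delta(t))\le\|t\|/r$, and $w(X,S)^2\le k/r^2$. □

It remains to show that a center with a small gap exists for a large value of $r$.

**Theorem 2.** *Let $\mu=\epsilon/(5n)$ and $r_0=1/(4\theta w_\epsilon)$. For every $r\in[0,r_0]$, the $(\mu,r)$-center exists and has duality gap less than $\epsilon$. At the $(\mu,r_0)$-center, the NT direction satisfies*

$$
w(X,S)\le4\min\left\{\sqrt{3n},\ \ 2\sqrt s\,\ln(2en),\ \ k\right\}w_\epsilon .
$$

*Proof.* Let $\mathcal I$ be the set of $r\in[0,r_0]$ for which a $(\mu,r)$-center exists in $\mathcal N_\epsilon$. It contains $0$, where the center lies on the central path and has gap $\epsilon/5$.

By (16), every center has $\lambda_{\min}(XS)\ge\mu$. The points of $\mathcal N_\epsilon$ with this property form a compact set of strictly feasible points. Since (16) is preserved under limits, $\mathcal I$ is closed.

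Let $r\in\mathcal I$ be positive, and let $(\Delta X,\Delta S)$ be the step for $\delta(g)$. Taking the trace of (16) and using Lemma 1, the Cauchy-Schwarz inequality, and Lemma 5, we obtain

$$
X\bullet S=n\mu+r^2\,\mathbb E[-\Delta X\bullet\Delta S]
\le n\mu+3\epsilon r^2\,w(X,S)\,w_\epsilon
\le\frac\epsilon5+3\epsilon r\theta w_\epsilon\le\frac{19}{20}\,\epsilon .
$$

By Lemma 4, the Hessian of $F$ has one positive definite and one negative definite diagonal block, so it is nonsingular. The implicit function theorem gives centers for all nearby values of $r$, and their gaps remain below $\epsilon$. The same argument applies at $r=0$. Hence $\mathcal I$ is also open in $[0,r_0]$, and so $\mathcal I=[0,r_0]$.

At $r=r_0$, Lemma 5 gives $w(X,S)\le\theta/r_0=4\theta^2w_\epsilon$. □

For $k=1$, the center has a simple description. By (16), $V$ commutes with $D_1$, and $(V\pm rD_1)(V\mp rD_1)=\mu I$. So the center is the midpoint of the central solutions for the data $(b,C)\pm r\delta_1$. The NT step there has $R=0$ and satisfies (3) for every $M$.

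We can now collect our results.

*Proof of Theorem 1.* The upper bounds follow from Theorem 2, Proposition 5, and Proposition 1, respectively; note that $4\sqrt3<7$. The first and third lower bounds follow from Propositions 2 and 3 with $\ell=n-1$. The second follows from Proposition 4 with $\ell=\lfloor(n-1)/2\rfloor\ge n/4$. □

### *3.5. Comparison with LP*

An LP is an SDP with $s=1$. At diagonal points, all three directions reduce to the step defined by $S\Delta x+X\Delta s=0$ [21, Section 3.5]. The center in Theorem 2 is diagonal, so we obtain the following result.

**Proposition 6.** *Consider an LP with $n$ nonnegative variables that is primal and dual strictly feasible. For every $\epsilon>0$ and every centered Gaussian distribution of perturbations of $(b,c)$ with $w_\epsilon>0$, there is a strictly feasible point with gap less than $\epsilon$ at which*

$$
w(X,S)\le8\ln(2en)\,w_\epsilon .
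$$

□

The central path does not have this property. Consider $\min\{\sum_ix_i:\ x_1-x_2=t,\ x\ge0\}$ at $t=0$. The point with $x_1=x_2=\epsilon/2$ and all other components zero shows that $\rho_\epsilon\le|t|/\epsilon$. A central point with gap at most $\epsilon$ has $x_i\le\epsilon/n$ for all $i$, so its load is at least $n|t|/(2\epsilon)$. The ratio is at least $n/2$.

## 4. Discussion

We have determined the worst-case exponents with which one interior-point step falls short of the exact symmetric range under Gaussian perturbations. The three directions are strictly ordered, and NT attains the best exponent possible for symmetric corrections at a single point. For LP, and for SDP with blocks of bounded order, one factorization at a suitable point gives the exact range to within a logarithmic factor for most perturbations, regardless of degeneracy.

These results have limits. They concern worst-case problems and typical perturbations, and they do not say that NT gives the largest bound on every problem or at the iterates a solver happens to produce. The AHO example uses that direction's dependence on scaling, and the H..K..M example needs perturbations of both $b$ and $C$. The center also depends on the distribution of the perturbations, so finding it requires work beyond solving the original problem. Lemma 4 and Theorem 2 give a smooth path of saddle points leading to it from the central path, but we have not bounded the number of iterations needed to follow this path. Finally, we do not know whether the factor $(\ln n)^{1/4}$ in the H..K..M bound can be removed.
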